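# Marginal Policy Gradients Break a Square-Root Barrier: Convergence Rates for Bounded Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous control agents usually draw an action from a Gaussian and pass it through a map $T$, such as clipping or normalization, before it is executed. Marginal policy gradients use the score of the executed action and are known to have less variance than the standard estimator. We show that they can also learn at a faster rate, with an exponential gain in regret. When rewards are noisy and some half-space of actions is suboptimal, the standard estimator faces a barrier. Up to logarithms, its error after $n$ episodes cannot decay faster than $n^{-1/2}$, whatever adaptive step sizes, preconditioners and baselines are used. In contrast, the clipped action policy gradient converges globally in every tabular, finite-horizon, control-affine MDP, with polylogarithmic regret almost surely and no coverage assumption. If the optimal actions are unique, its error is $\tilde O(1/n)$. The same rate holds locally for nonlinear problems and general $T$ when the optimal actions are corners. Directional actions behave differently: with a linear reward, the best exponent is $1/3$ for both the angular and the standard policy gradient.

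## 1 Introduction

Policy gradient methods are widely used in continuous control, where actions are nearly always bounded. Motors have torque limits, and a movement command in a game is a unit vector. The usual way to respect such a bound is to sample a Gaussian action $a$ and execute $T(a)$ for a fixed map $T$.

Eisenach et al. (2019) proposed differentiating the log-likelihood of $T(a)$ in place of that of $a$. Their *marginal policy gradient* (MPG) family contains the clipped action policy gradient (CAPG) of Fujita and Maeda (2018) and their own angular policy gradient (APG). They proved that marginalizing never increases variance, and they observed faster learning in experiments. Faster learning is the purpose of the method, but a variance inequality does not establish it. The gain might be a constant factor that a larger batch or a better baseline would also provide.

In this paper we show that marginalization can change the rate of learning. We prove a lower bound for the standard estimator that holds almost surely on each instance and covers every adaptive choice of step sizes. We then prove that MPG beats this bound. The table gives the resulting rates for the suboptimality after $n$ episodes, ignoring factors $n^{\delta}$ with $\delta$ arbitrarily small.

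| Setting (noisy rewards, unique optimum) | Standard | Marginal |
|---|---|---|
| Clipped actions, control-affine MDP | $n^{-1/2}$, best possible | $n^{-1}$ |
| General $T$, optimum at a corner (local) | $n^{-1/2}$, best possible | $n^{-1}$ |
| Directional actions, one step, linear reward | $n^{-1/3}$, best possible | $n^{-1/3}$, best possible |

In the first setting, CAPG has polylogarithmic regret over $N$ episodes. No deterministic nonincreasing schedule gives the standard estimator regret $O(\sqrt N/\log^2N)$. To our knowledge, these are the first global convergence guarantee for CAPG and the first separation in rate between a marginal estimator and its standard counterpart.

### 1.1 Related Work

**Bounded Action Spaces.** Chou et al. (2017) avoid clipping by using Beta policies. Fujita and Maeda (2018) and Eisenach et al. (2019) keep the Gaussian and change the estimator. Their guarantees concern a single gradient estimate at a fixed policy. Our fast rate applies when optimal actions are extreme, a regime that Seyde et al. (2021) found to be common in control benchmarks.

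**Convergence of Policy Gradients.** For Fisher non-degenerate policies such as Gaussians, the general guarantees require $\tilde O(\varepsilon^{-2})$ episodes, up to an approximation error (Fatkhullin et al., 2023; Mondal and Aggarwal, 2024). For softmax policies on finitely many actions, Mei et al. (2023) prove a $1/n$ rate in bandits. Mei et al. (2024) and Robertson et al. (2025) prove almost sure convergence with any constant step size, in bandits and finite-horizon MDPs respectively. We borrow three ideas from the softmax literature: noise that vanishes with the gradient, comparison of cumulative progress with cumulative noise, and induction over the horizon. Here the actions form a continuum with no reward gap, and the score is unbounded.

**Variance and Learning.** Chung et al. (2021) show that variance alone does not determine how a policy gradient method behaves. Han and Yang (2026) show that the noise-to-signal ratio of Gaussian REINFORCE can blow up near an optimum. Our lower bound turns such a blow-up into a limit on the rate of a whole class of algorithms. Its logarithmic Lyapunov function goes back to Lamperti (1960). Our angular bound uses the growth of a parameter norm under gradient noise, which is familiar from scale-invariant networks (Arora et al., 2019).

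## 2 Preliminaries

**Notation and Setup.** We study episodic MDPs with horizon $H$. The finite state space $\mathcal S$ is a disjoint union of $H$ layers. The initial distribution $p_0$ lives on the first layer, and each transition moves to the next. The agent samples $a\in\mathbb R^d$ and the environment executes $b=T(a)$, where $T$ is measurable. Given $(s,b)$, a reward in $[-1,1]$ with mean $r(s,b)$ and a next state from $p(\cdot|s,b)$ are drawn independently.

Let $v^*,q^*,\eta^*$ be the optimal value functions and return over actions in the range of $T$. Define the gap $\Delta_s(a)=v^*(s)-q^*(s,T(a))$. For a Markov policy $\pi$, let $\rho_\pi(s)$ be the probability of visiting $s$. The performance difference identity (Kakade and Langford, 2002) reads
$$\varepsilon(\pi):=\eta^*-\eta(\pi)=\sum_s\rho_\pi(s)\,\mathbb E_{a\sim\pi(\cdot|s)}\Delta_s(a).\tag{1}$$
Unless stated otherwise, the policy has parameter $\theta=(m_s)_{s\in\mathcal S}$ and samples $m_s+Z_s$ at $s$, where the $Z_s$ are independent standard Gaussian vectors. Any other fixed standard deviation can be absorbed into $T$ and the step sizes.

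We write $\phi,\Phi$ for the standard normal density and distribution function, and $\log_+x=\log\max(x,1)$. The letters $c,C$ denote positive deterministic constants that may depend on the instance and change between lines. In almost sure statements, $O(\cdot)$ may hide a random constant.

**Stochastic Policy Gradients.** The standard and marginal scores at $s$ are
$$\psi_1(s)=Z_s,\qquad \psi_2(s)=\mathbb E[Z_s\mid T(m_s+Z_s)].$$
The second is the score of the executed action. It gives CAPG for clipping and APG for $T(a)=a/|a|$. Let $G_s$ be the reward collected from $s$ onward, and let $\beta(s)$ be a baseline. The two REINFORCE estimators (Williams, 1992) have blocks
$$g_j(s)=\mathbb 1\{s\text{ is visited}\}\,(G_s-\beta(s))\,\psi_j(s),\qquad j=1,2.$$
Both have mean $\nabla_{m_s}\eta=\rho_\theta(s)\,\mathbb E[q_\theta(s,T(m_s+Z_s))Z_s]$. Starting from any fixed $\theta_1$, we run
$$\theta_{n+1}=\theta_n+\alpha_n g^{(n)},\tag{2}$$
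where $g^{(n)}$ is $g_1$ or $g_2$ computed from episode $n$.

Let $\mathcal F_n$ be the history before that episode, and let $\mathbb E_n,\mathbb P_n$ denote conditioning on it. Unless stated otherwise, the step sizes are deterministic and the baselines are $\mathcal F_n$-measurable and bounded by a constant. Jensen's inequality then gives $\mathbb E_n\exp(c|g^{(n)}|^2)\le C$ for both estimators. We set $\varepsilon_n=\varepsilon(\theta_n)$ and $\mathrm{Reg}_N=\sum_{n\le N}\varepsilon_n$.

## 3 Clipped Action Policy Gradients

We begin with clipping, where convergence is global.

**Definition 1 (Control-Affine MDP).** Let $T$ clip each coordinate to $[-\lambda,\lambda]$. The MDP is *control-affine* if $r(s,\cdot)$ and $p(s'|s,\cdot)$ are affine on $[-\lambda,\lambda]^d$ for all $s,s'$.

This is a finite-state form of the classical setting of bang-bang control. The objective is not concave in $\theta$, and some states may become arbitrarily hard to reach during training.

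**Theorem 1 (Global Convergence).** *Consider any control-affine MDP and any initialization.*

1. *Run (2) with $g_2$ and nonincreasing step sizes such that $\sum\alpha_n=\infty$ and $\alpha_n\sqrt{\log n}\to0$. Almost surely $\varepsilon_n\to0$ and*
$$\mathrm{Reg}_N\le\Big(\frac{|\mathcal S|d}{2}+o(1)\Big)\frac{\log\log N}{\alpha_N}.$$
2. *Run (2) with $g_1$ and positive step sizes such that $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Almost surely $\varepsilon_n\to0$.*

For example, CAPG with $\alpha_n=1/\log(n+2)$ has regret $O(\log N\log\log N)$. It needs no knowledge of the instance and no added exploration, and ties between actions are allowed. The proof is in Appendix B.1.

**Remark 1.** The theorem permits regret $o(\log N)$. This is consistent with the classical logarithmic lower bounds, which concern expected regret. Almost sure regret can grow more slowly (Cowan and Katehakis, 2015).

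## 4 Rates for Marginal Policy Gradient Estimators

We now turn to general $T$, and show that tuning cannot make the standard estimator as fast as the marginal one.

### 4.1 Setup and Regularity Conditions

The lower bound uses the first two conditions, and the upper bound uses the third.

**Condition 1 (Noise).** For every $(s,b)$, the reward has variance at least $\nu^2>0$.

**Condition 2 (A Bad Half-Space).** There are a state $s$ with $p_0(s)>0$, a unit vector $\mathbf e$, and constants $t_0$ and $\Delta_0>0$ such that $\Delta_s(a)\ge\Delta_0$ whenever $\langle\mathbf e,a\rangle\le t_0$.

**Condition 3 (Corner).** There is an optimal deterministic policy $b^*$ with the following property. Let $\mathcal S^*$ be the set of states it visits with positive probability. For each $s\in\mathcal S^*$ there is a nonempty cone
$$\mathcal C_s=\{a:\langle\mathbf e_j,a-a_s^0\rangle>0\text{ for all }j\in J_s\},$$
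with $J_s$ finite and nonempty and $|\mathbf e_j|=1$, such that $T=b^*(s)$ on $\mathcal C_s$ and
$$\Delta_s(a)\ge c\min\{1,\operatorname{dist}(a,\mathcal C_s)\}^2\quad\text{for all }a.$$

Condition 3 implies Condition 2: take the half-space at distance one beyond a wall of a cone at an initial state.

### 4.2 Convergence Rate Guarantees

The lower bound covers a larger class of algorithms than (2).

**Definition 2 (Standard-Score Method).** In round $n$ the method plays $B_n\ge1$ episodes with one Markov policy, whose suboptimality we call $\varepsilon_n$. At the state $s$ of Condition 2, this policy is $\mathcal N(m,\operatorname{diag}(\sigma^2))$, with density $f$. The method then adds to $(m,\log\sigma)$ a matrix $P_n$ times the batch average of
$$\mathbb 1\{s\text{ is visited}\}\,(G_s-\beta_n)\,\nabla_{(m,\log\sigma)}\log f(a).$$
The batch size $B_n$, the matrix $P_n$, the possibly unbounded baseline $\beta_n$, and the policy at all other states are arbitrary $\mathcal F_n$-measurable choices.

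The class includes fixed and learned variances, adaptive step sizes, and natural gradients based on the Gaussian Fisher matrix. The choices may even use knowledge of the MDP.

**Theorem 2 (Square-Root Barrier).** *Assume Conditions 1 and 2.*

1. *Every standard-score method satisfies*
$$\sum_nB_n\,\varepsilon_n^2\log^2(2+1/\varepsilon_n)=\infty\quad\text{almost surely.}$$
*In particular, if $B_n=1$, the event $\varepsilon_n=O(n^{-1/2}/\log^2n)$ has probability zero.*
2. *For (2) with $g_1$ and any deterministic nonincreasing step sizes $\alpha_n\ge0$, the event $\mathrm{Reg}_N=O(\sqrt N/\log^2N)$ has probability zero.*

**Theorem 3 (Rates at a Corner).** *Assume Condition 3. There is $\bar\varepsilon>0$ such that the following hold for (2), for any $\alpha_0>0$.*

1. *With $g_2$ and $\alpha_n=\alpha_0/\log^4(n+2)$, almost surely either $\liminf\varepsilon_n\ge\bar\varepsilon$ or $\varepsilon_n=O(n^{-1}\log^6n)$.*
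2. *With $g_1$ and $\alpha_n=\alpha_0/(\sqrt n\log^2(n+2))$, almost surely either $\liminf\varepsilon_n\ge\bar\varepsilon$ or $\varepsilon_n=O(n^{-1/2}\log^4n)$.*

*In both cases, the second alternative has conditional probability at least $1-\varepsilon_n/\bar\varepsilon-o(1)$ given $\mathcal F_n$, where the $o(1)$ term is deterministic.*

The proofs are in Appendices B.2 and B.3.

### 4.3 Examples

#### Clipped Action Policy Gradient

**Corollary 1.** *Consider a control-affine MDP that satisfies Condition 1 and has a unique optimal action at each state. From any initialization, almost surely:*

1. *CAPG with $\alpha_n=\alpha_0/\log^4(n+2)$ has $\varepsilon_n=O(n^{-1}\log^6n)$ and $\mathrm{Reg}_N=O(\log^4N\log\log N)$.*
2. *The standard estimator obeys both lower bounds of Theorem 2, and attains $\varepsilon_n=O(n^{-1/2}\log^4n)$ with the schedule of Theorem 3.*

*Proof.* Uniqueness means that every coordinate of the slope $u^*(s)$ of $q^*(s,\cdot)$ is nonzero. Then $\Delta_s(a)=\sum_i|u_i^*(s)|\,|T(a)_i-b_i^*(s)|$. So Condition 3 holds, with $\mathcal C_s$ the open orthant beyond the vertex $b^*(s)$, and Condition 2 follows. Theorem 1 gives the regret bound and excludes the first alternative in Theorem 3. ∎

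#### Polytopes and Combinatorial Actions

Let $T$ be the Euclidean projection onto a polytope with more than one point. Condition 3 holds if each $b^*(s)$ is a vertex and $v^*(s)-q^*(s,b)\ge c|b-b^*(s)|^2$. To see this, take $\mathcal C_s$ to be the interior of the normal cone translated to $b^*(s)$. A polytope agrees with its tangent cone near a vertex, so $|T(a)-b^*(s)|\ge c\min\{1,\operatorname{dist}(a,\mathcal C_s)\}$.

Condition 3 also holds if $T(a)$ maximizes $\langle a,b\rangle$ over the vertices of such a polytope and the optimal actions are unique. Neither example requires affine dynamics.

#### Angular Policy Gradient

The sphere has no corners, and there marginalization leaves the exponent unchanged.

**Theorem 4 (Directional Actions).** *Consider one state, $H=1$, $d\ge2$, $T(a)=a/|a|$, and $r(b)=r_0+\langle u,b\rangle$ with $u\ne0$. Assume Condition 1. For (2) with either $g_1$ or $g_2$:*

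1. *For all $\mathcal F_n$-measurable step sizes $\alpha_n\ge0$, almost surely $\sum_n\varepsilon_n^3=\infty$.*
2. *For $\alpha_n=\alpha_0n^{-\gamma}$ with $1/3<\gamma<1/2$, almost surely $\varepsilon_n=O(n^{-(1-\gamma)/2+\delta})$ for every $\delta>0$.*

Every exponent below $1/3$ is therefore attainable with either estimator, and no larger exponent is attainable with either. The proof is in Appendix B.4.

## 5 Discussion

Near a corner, and ignoring logarithms, the gradient has size $\varepsilon$. The standard estimator keeps a variance of order one, so it needs $\varepsilon^{-2}$ episodes to resolve the gradient. The Fisher information of the executed action is only of order $\varepsilon$, so MPG needs $\varepsilon^{-1}$ episodes. The share of the variance removed in the decomposition of Eisenach et al. (2019) thus tends to one during training. On the sphere, marginalization cannot remove the tangential noise, and that noise sets the rate.

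Our rates are asymptotic and almost sure, and we do not bound the time before they take effect. We treat tabular parametrizations and finite horizons. Theorem 2 does not cover momentum, a variance annealed by hand, or a learned critic used in place of the observed return. Theorem 4 concerns scalar step sizes and a fixed variance.

## A Additional Preliminaries

### A.1 Martingale Theorems

**Proposition 1 (Robbins and Siegmund, 1971).** *Let $Y_n,\xi_n,\zeta_n\ge0$ be adapted, with $\mathbb E_nY_{n+1}<\infty$. Then $Y_n$ has a finite limit almost surely on the event that $\sum(\xi_n+\zeta_n)<\infty$ and $\mathbb E_nY_{n+1}\le(1+\xi_n)Y_n+\zeta_n$ for all large $n$.*

The usual statement requires the inequality for every $n$. This version follows by replacing $\zeta_n$ with $(\mathbb E_nY_{n+1}-(1+\xi_n)Y_n)_+$.

**Proposition 2 (see Hall and Heyde, 1980, Chapter 2).** *The following hold almost surely.*

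1. *A square-integrable martingale $M_n$ with predictable variation $\langle M\rangle_n$ converges if $\langle M\rangle_\infty<\infty$, and is $o(\langle M\rangle_n)$ otherwise.*
2. *Let $0\le\xi_n\le C$ be $\mathcal F_{n+1}$-measurable. Then $\sum\xi_n$ and $\sum\mathbb E_n\xi_n$ converge or diverge together. If they diverge, the ratio of their partial sums tends to one.*
3. *For $E\in\sigma(\bigcup_n\mathcal F_n)$, we have $\mathbb P_n(E)\to\mathbb 1_E$.*

### A.2 Moment Inequalities

If $Q$ is a polynomial of degree at most two in a Gaussian vector, hypercontractivity gives $\|Q\|_k\le k\|Q\|_2$ for $k\ge2$ (Janson, 1997, Chapter 5). We also use Mills' estimate $\Phi(-z)\sim\phi(z)/z$ and the following two bounds.

First, suppose $\mathbb ED^2=v^2>0$, $\mathbb ED^4\le Kv^4$ and $|\mathbb ED|\le v/(2\sqrt K)$. Hölder's inequality gives $\mathbb E|D|\ge v/\sqrt K$, so $\mathbb ED_-\ge v/(4\sqrt K)$. The Paley–Zygmund inequality then gives
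$$\mathbb P\big(D\le-v/(8\sqrt K)\big)\ge1/(64K).\tag{3}$$

Second, suppose $\mathcal C$ is a level set of $T$ up to a null set, and the event $A=\{m+Z\notin\mathcal C\}$ has probability at most $1/2$. Then
$$\mathbb E|\psi_2|^2\le2\,\mathbb E[|Z|^2;A].\tag{4}$$
Indeed, the contribution of $A$ is at most $\mathbb E[|Z|^2;A]$ by Jensen's inequality. The contribution of $A^c$ equals $|\mathbb E[Z;A]|^2/\mathbb P(A^c)$, which obeys the same bound by Cauchy–Schwarz.

## B Theory

### B.1 Proof of Theorem 1

**One coordinate.** For scalar $x$ and $Z$, let $\mu(x)=\mathbb E\operatorname{clip}(x+Z)$ and $\langle x\rangle=\sqrt{1+x^2}$. Then $\mu'(x)=\mathbb P(|x+Z|<\lambda)>0$. As $z=|x|-\lambda\to\infty$, Mills' estimate gives $\mu'(x)\sim\phi(z)/z$, and integration gives $\lambda-|\mu(x)|\sim\phi(z)/z^2$. Hence
$$\lambda-|\mu(x)|\sim\frac{\mu'(x)}{\langle x\rangle}\ \text{ as }|x|\to\infty,\qquad \lambda-|\mu(x)|\ge c\,\frac{\mu'(x)}{\langle x\rangle}\ \text{ for all }x.\tag{5}$$
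By independence, each coordinate of $\psi_2$ is a scalar marginal score $\psi=\mathbb E[Z\mid\operatorname{clip}(x+Z)]$. It satisfies
$$|\psi|\le C\langle x\rangle,\qquad\mathbb E\psi^2\le C\langle x\rangle^2\mu'(x).\tag{6}$$
The first bound uses $0<\mathbb E[Z\mid Z\ge t]\le t_++1$. For the second, (4) gives $\mathbb E\psi^2\le Cz\phi(z)$ when $z\ge1$, and $\mathbb E\psi^2\le1$ suffices otherwise.

The function $q_{\theta_n}(s,\cdot)$ is affine with bounded slope. Fix a state $s$ and a coordinate $i$. At episode $n$, let $x_n$, $u_n$ and $\hat g_n$ be the $i$th coordinates of $m_s$, of this slope, and of $g^{(n)}(s)$. Write $\rho_n=\rho_{\theta_n}$. Gaussian integration by parts gives $\mathbb E_n\hat g_n=\rho_n(s)u_n\mu'(x_n)$. Define a clock for the pair $(s,i)$ by
$$\ell_n=\alpha_n\rho_n(s)\frac{\mu'(x_n)}{\langle x_n\rangle},\qquad\tau_n=\sum_{k<n}\ell_k.$$

**An a priori bound.** In part 1, almost surely
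$$|x_n|=O(\sqrt{\log n}).\tag{7}$$
By (6), a step taken from $|x_n|>\lambda+3\sqrt{\log(n+2)}$ has conditional expected length at most $Cn^{-2}$. All such steps therefore have finite total length. Any other step at time $n$ starts within $C\sqrt{\log(n+2)}$ of the origin and, again by (6), has length of at most that order. This proves (7).

**The main identity.** We claim that in both parts, almost surely,
$$\operatorname{arsinh}(x_n)=\sum_{k<n}u_k\ell_k+O(1)+o(\tau_n).\tag{8}$$
In part 1, (6) gives $|\alpha_n\hat g_n|\le\langle x_n\rangle/2$ for large $n$. Since $|\operatorname{arsinh}''(x)|\le\langle x\rangle^{-2}$, the increment of $\operatorname{arsinh}(x_n)$ is then $D_n+O(D_n^2)$, where $D_n=\alpha_n\hat g_n/\langle x_n\rangle$. The variables $D_n$ are uniformly bounded, $\mathbb E_nD_n=u_n\ell_n$, and by (6) and (7),
$$\mathbb E_nD_n^2\le C\alpha_n\langle x_n\rangle\ell_n=o(\ell_n).$$
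Parts 1 and 2 of Proposition 2 show that $\sum_{k<n}(D_k-\mathbb E_kD_k)$ and $\sum_{k<n}D_k^2$ are both $O(1)+o(\tau_n)$. This gives (8).

In part 2, the Taylor remainder is at most $\alpha_n^2\hat g_n^2$, which is almost surely summable. The martingale part is bounded in $L^2$. So (8) holds there too.

**Every clock diverges.** Discard the states that cannot be reached. We show by forward induction on the layer that $\sum\alpha_n\rho_n(s)=\infty$ and that all clocks at $s$ diverge.

The first assertion implies the second. If $\tau_\infty<\infty$, then $x_n$ is bounded by (8). Then $\mu'(x_n)/\langle x_n\rangle$ is bounded below, which forces $\tau_\infty=\infty$.

The first assertion holds at initial states because $\sum\alpha_n=\infty$. For a later state $s'$, choose a reachable predecessor $s$ with $p(s'|s,\cdot)\not\equiv0$. A nonnegative affine function on the box that is not identically zero is at least $c(\lambda-|b_i|)$ for some $i$. For this pair $(s,i)$, (5) gives
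$$\alpha_n\rho_n(s')\ge c\,\alpha_n\rho_n(s)\,(\lambda-|\mu(x_n)|)\ge c\,\ell_n,$$
and the right side is not summable.

**Convergence.** We now use backward induction. Suppose $v_{\theta_n}\to v^*$ on the layer after $s$, which is vacuous for the last layer. Then $u_n\to u^*$, the $i$th coordinate of the slope of $q^*(s,\cdot)$. If $u^*\neq0$, (8) gives
$$\operatorname{arsinh}(x_n)=(u^*+o(1))\,\tau_n,\tag{9}$$
so $\mu(x_n)\to\lambda\operatorname{sign}(u^*)$. Coordinates with $u^*=0$ do not affect the limiting value. Hence $v_{\theta_n}(s)\to v^*(s)$, and so $\varepsilon_n\to0$.

**Regret.** By (1), $\varepsilon_n$ is the sum over pairs $(s,i)$ of $\rho_n(s)\big(\lambda|u^*|-u^*\mu(x_n)\big)$. A pair with $u^*=0$ contributes nothing. In part 1, by (5), (9) and (7), any other pair contributes to $\sum_{n\le N}\alpha_n\varepsilon_n$ the amount
$$(1+o(1))|u^*|\tau_{N+1}=(1+o(1))\,|\operatorname{arsinh}(x_{N+1})|\le\big(\tfrac12+o(1)\big)\log\log N.$$
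Summing over pairs and using $\alpha_n\ge\alpha_N$ completes the proof. ∎

### B.2 Proof of Theorem 2

The key lemma says that a process cannot escape to $+\infty$ on a square-summable signal-to-noise ratio, however its steps are scaled.

**Lemma 1.** *Let $X_{n+1}=X_n+D_n$ be adapted, with $v_n^2=\mathbb E_nD_n^2<\infty$. Suppose $\mathbb E_nD_n^4\le Kv_n^4$ and $|\mathbb E_nD_n|\le\chi_nv_n$, where $K\ge1$ is constant and $\chi_n\ge0$ is adapted. Then $E=\{X_n\to+\infty,\ \sum\chi_n^2<\infty\}$ is a null event.*

*Proof.* Put $A=8\sqrt K$. If $v_n\ge AX_n>0$ and $\chi_n\le1/(2\sqrt K)$, then (3) gives $\mathbb P_n(X_{n+1}\le0)\ge1/(64K)$. By Proposition 2, almost surely on $E$ we have $w_n:=v_n/X_n\le A$ for all large $n$.

Let $M^3=32K^2A^4$. For $X\ge\exp(M+1)$ and all real $t$,
$$\log_+(X(1+t))-\log X\le t-\tfrac14\min(t^2,1)+t^4/M^3.$$
If $X(1+t)\ge1$, this follows from $\log(1+t)\le t-\frac14\min(t^2,1)$. Otherwise the left side is at most $-M-1$, while $t+t^4/M^3\ge-M$.

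Take $t=D_n/X_n$, at a time when $X_n\ge\exp(M+1)$ and $w_n\le A$. Paley–Zygmund gives $\mathbb P_n(t^2\ge w_n^2/2)\ge1/(4K)$, so $\mathbb E_n\min(t^2,1)\ge w_n^2/(4KA^2)$. Also $\mathbb E_nt^4\le KA^2w_n^2$. Therefore
$$\mathbb E_n\log_+X_{n+1}-\log_+X_n\le\chi_nw_n-\frac{w_n^2}{32KA^2}\le8KA^2\chi_n^2.$$
By Proposition 1, $\log_+X_n$ has a finite limit almost surely on $E$. Hence $E$ is null. ∎

**Part 1.** With $s$ and $\mathbf e$ from Condition 2, let $X_n$ be the value in round $n$ of
$$X=x-\sum_i\mathbf e_i^2\log\sigma_i,\qquad x=\langle\mathbf e,m\rangle.$$
The variable $\langle\mathbf e,a\rangle$ is Gaussian with mean $x$. By the weighted AM–GM inequality, its standard deviation is at least $\exp(x-X)$. Since $(x-t_0)_+\exp(X-x)\le\exp(X-t_0)$, (1) gives
$$\varepsilon_n\ge p_0(s)\,\Delta_0\,\Phi\big(-\exp(X_n-t_0)\big).\tag{10}$$
Thus $\varepsilon_n\to0$ forces $X_n\to+\infty$.

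Condition on $\mathcal F_n$ and write $a_i=m_i+\sigma_iZ_i$. The score has coordinates $Z_i/\sigma_i$ and $Z_i^2-1$, and $X$ is linear in $(m,\log\sigma)$. So $D_n=X_{n+1}-X_n$ is the average of $B_n$ independent copies of
$$U=\mathbb 1\{s\text{ is visited}\}\,(G_s-\beta_n)\,Q(Z),$$
where $Q$ is a centered polynomial of degree at most two.

We have $|G_s-\beta_n|\le H+|\beta_n|$. Given a visit to $s$ and given $Z$, Condition 1 bounds the second moment of $G_s-\beta_n$ below by $\nu^2+(|\beta_n|-H)_+^2\ge c(H+|\beta_n|)^2$. Together with hypercontractivity, this gives
$$\mathbb EU^2\ge c\|Q\|_2^2,\qquad\mathbb EU^4\le C(\mathbb EU^2)^2.$$

Next, $\Gamma=v^*(s)-q_\pi(s,T(a))$ lies in $[0,2H]$ and has mean at most $\varepsilon_n/p_0(s)$. Since $Q$ is centered, Hölder's inequality with $k=2+\log_+(1/\varepsilon_n)$ gives
$$|\mathbb EU|\le|\mathbb E[\Gamma Q]|\le C\varepsilon_n^{1-1/k}k\|Q\|_2\le C\varepsilon_n\log(2+1/\varepsilon_n)\|Q\|_2.\tag{11}$$
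For the average, $v_n^2=(\mathbb EU)^2+\operatorname{Var}(U)/B_n\ge\mathbb EU^2/B_n$, and
$$\mathbb E_nD_n^4\le C(\mathbb EU)^4+C\,\mathbb EU^4/B_n^2\le Cv_n^4.$$
Lemma 1 therefore applies with $\chi_n=C\sqrt{B_n}\,\varepsilon_n\log(2+1/\varepsilon_n)$. If $\sum\chi_n^2<\infty$, then $\varepsilon_n\to0$ and so $X_n\to+\infty$. This event is null.

**Part 2.** Now $X_n=\langle\mathbf e,m_s\rangle$ has increments $\alpha_nU_n$, where $U_n$ is as above with $Q=\langle\mathbf e,Z\rangle$. The conditional variance of $U_n$ is at least $p_0(s)\nu^2$, and its conditional fourth moment is bounded. Let
$$M_n=\sum_{k<n}\alpha_k(U_k-\mathbb E_kU_k),\qquad V_n=\sum_{k<n}\alpha_k^2,$$
and let $E$ be the event $\mathrm{Reg}_N=O(\sqrt N/\log^2N)$.

By (11), $|\mathbb E_nU_n|\le C(\varepsilon_n+1/n)\log(n+1)$. On $E$, the partial sums of this sequence are at most a random constant times those of $\chi'_n=n^{-1/2}/\log(n+1)$. Since $\alpha_n$ is nonincreasing, summation by parts gives
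$$\sum_{k<n}\alpha_k|\mathbb E_kU_k|=O\Big(\sum_{k<n}\alpha_k\chi'_k\Big)\quad\text{on }E.$$
The sequence $\chi'_n$ is square-summable. By Cauchy–Schwarz applied to its tails, the right side is bounded if $V_\infty<\infty$ and is $o(\sqrt{V_n})$ otherwise.

If $V_\infty<\infty$, then $X_n$ converges almost surely on $E$. By (10) the regret is then linear, so $E$ is null.

Suppose $V_\infty=\infty$, and fix $j$. Burkholder's inequality gives $\mathbb E_j(M_n-M_j)^4\le C(V_n-V_j)^2$, while $\mathbb E_j(M_n-M_j)^2\ge c(V_n-V_j)$. By (3), there is $c_1>0$, independent of $j$, such that $\mathbb P_j(M_n\le-c_1\sqrt{V_n})\ge c_1$ for all large $n$.

Let $A_N$ be the event that $M_n\le-c_1\sqrt{V_n}$ for at least $c_1N/2$ indices $n\in(N,2N]$. Then $\mathbb P_j(A_N)\ge c_1/2$ for large $N$, so $\mathbb P_j(A_N\text{ infinitely often})\ge c_1/2$ for every $j$. By part 3 of Proposition 2, $A_N$ occurs infinitely often almost surely. On $E$, for large $N$, each of these indices has $X_n\le0$, and hence $\varepsilon_n\ge c$ by (10). So $\mathrm{Reg}_{2N}\ge cN$ infinitely often, and again $E$ is null. ∎

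### B.3 Proof of Theorem 3

For $\mathbf a=(a_s)_s$, let $L(\mathbf a)\in[0,2H]$ be the suboptimality of the deterministic policy $s\mapsto T(a_s)$. Each state is visited at most once per episode. With $Z=(Z_s)_s$ we therefore have
$$\varepsilon(\theta)=\mathbb EL(\theta+Z),\qquad\nabla\varepsilon(\theta)=\mathbb E[L(\theta+Z)Z].$$

**Lemma 2.** *Under Condition 3, there is $\bar\varepsilon\in(0,1)$ such that $\varepsilon=\varepsilon(\theta)\le\bar\varepsilon$ implies*
$$|\nabla\varepsilon|\ge\varepsilon,\qquad\mathbb E|g_2|^2\le C\varepsilon\log^2(1/\varepsilon).$$

*Proof.* Let $\delta_s=\min_{j\in J_s}\langle\mathbf e_j,m_s-a_s^0\rangle$ and $\delta=\min_{s\in\mathcal S^*}\delta_s$. Let $\rho^*$ be the visit probabilities of $b^*$.

We first show that $\delta\to\infty$ along any sequence with $\varepsilon\to0$, by induction on the layer. Take $s\in\mathcal S^*$, and suppose $\delta_{s'}\to\infty$ for all earlier $s'\in\mathcal S^*$. Then $\liminf\rho_\theta(s)\ge\rho^*(s)>0$, so $\mathbb E\Delta_s(m_s+Z_s)\to0$ by (1). Condition 3 bounds this expectation below by $c\,\Phi(-\delta_s-1)$, so $\delta_s\to\infty$. We may thus assume that $\delta$ is large.

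Regard all the normals $\mathbf e_j$ as vectors in $\mathbb R^{|\mathcal S|d}$, and put $A_j=\{\langle\mathbf e_j,Z\rangle\le-\delta\}$. Outside $\bigcup_jA_j$, every state of $\mathcal S^*$ samples inside its cone, and $L(\theta+Z)=0$.

Let the pair $(s,j)$ attain $\delta$. With probability at least $\frac12\Phi(-\delta-1/\delta)$, we have $\langle\mathbf e_j,Z\rangle\le-\delta-1/\delta$ while every other state of $\mathcal S^*$ samples inside its cone. On this event, (1) gives $L\ge c\rho^*(s)/\delta^2$. Together with a union bound, this yields
$$c\,\phi(\delta)/\delta^3\le\varepsilon\le C\phi(\delta)/\delta.\tag{12}$$

The cones are open and nonempty, so there are a unit vector $\mathbf e$ and $c_0>0$ with $\langle\mathbf e,\mathbf e_j\rangle\ge2c_0$ for all $j$. Write $\langle\mathbf e,Z\rangle=\langle\mathbf e,\mathbf e_j\rangle\langle\mathbf e_j,Z\rangle+Z'_j$. Here $Z'_j$ is a centered Gaussian of variance at most one, independent of $A_j$. On $A_j$ we have $\langle\mathbf e,Z\rangle+c_0\delta\le Z'_j-c_0\delta$. Hence
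$$\langle\mathbf e,\nabla\varepsilon\rangle+c_0\delta\varepsilon\le2H\sum_j\mathbb P(A_j)\,\mathbb E(Z'_j-c_0\delta)_+\le C\phi(\delta)\exp(-c_0^2\delta^2/2).$$
By (12), the right side is $o(\varepsilon)$ as $\delta\to\infty$. This proves the first claim.

For $s\in\mathcal S^*$, (4) gives $\mathbb E|\psi_2(s)|^2\le2\sum_j\mathbb E[|Z_s|^2;A_j]\le C\delta\phi(\delta)$. A state outside $\mathcal S^*$ is visited with probability at most $\sum_j\mathbb P(A_j)$, independently of its own score. So $\mathbb E|g_2|^2\le C\delta\phi(\delta)$. By (12), this is at most $C\delta^4\varepsilon\le C\varepsilon\log^2(1/\varepsilon)$. ∎

**A descent inequality.** Put $\ell=A\sqrt{\log n}$. Choose the constant $A$ so large that both $\mathbb E[\exp|Z|;|Z|>\ell]$ and $\mathbb E_n[1+|g^{(n)}|;|g^{(n)}|>\ell]$ are at most $Cn^{-3}$. For a vector $D$ with $|D|\le1/\ell\le1$, the bound $\exp(t)\le1+t+t^2$ on $[-1,1]$ gives
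$$\varepsilon(\theta+D)=\mathbb E\big[L(\theta+Z)\exp(\langle D,Z\rangle-|D|^2/2)\big]\le\varepsilon+\langle\nabla\varepsilon,D\rangle+\ell^2|D|^2\varepsilon+Cn^{-3}.$$
For large $n$ we have $\alpha_n\ell^2\le1$, so this applies to $D=\alpha_ng^{(n)}$ on $\{|g^{(n)}|\le\ell\}$. On the complement we use the boundedness of $\varepsilon$ and $\nabla\varepsilon$. Thus
$$\mathbb E_n\varepsilon_{n+1}\le\varepsilon_n-\alpha_n|\nabla\varepsilon(\theta_n)|^2+\alpha_n^2\ell^2\varepsilon_n\mathbb E_n|g^{(n)}|^2+Cn^{-3}.$$

Suppose $\varepsilon_n\le\bar\varepsilon$. In part 1, apply Lemma 2 and separate the cases $\varepsilon_n\ge n^{-3}$ and $\varepsilon_n<n^{-3}$. The third term is then at most $C\alpha_n^2\varepsilon_n^2\log^3n+Cn^{-3}$, and $\alpha_n\log^3n\to0$. In part 2, the third term is at most $C\varepsilon_n/(n\log^3n)$. In both cases there is a deterministic summable sequence $\xi_n\ge0$ such that, beyond a deterministic time,
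$$\mathbb E_n\varepsilon_{n+1}\le(1+\xi_n)\varepsilon_n-\tfrac12\alpha_n\varepsilon_n^2+Cn^{-3}\quad\text{on }\{\varepsilon_n\le\bar\varepsilon\}.\tag{13}$$

**Staying near the optimum.** Fix a large $n$, and let $\tau$ be the first $k\ge n$ with $\varepsilon_k>\bar\varepsilon$. By (13),
$$\varepsilon_{k\wedge\tau}\prod_{n\le i<k}(1+\xi_i)^{-1}+C\sum_{i\ge k}i^{-3},\qquad k\ge n,$$
is a nonnegative supermartingale. The maximal inequality gives $\mathbb P_n(\tau<\infty)\le\varepsilon_n/\bar\varepsilon+o(1)$. Let $E$ be the event that $\varepsilon_k\le\bar\varepsilon$ for all large $k$. Then $\mathbb P_n(E)\ge1-\varepsilon_n/\bar\varepsilon-o(1)$. By part 3 of Proposition 2, $E$ holds almost surely on $\{\liminf\varepsilon_n<\bar\varepsilon\}$.

**The rate.** Put $t_n=n\alpha_n/\log^2(n+2)$ and $Y_n=t_n\varepsilon_n$. We have $t_{n+1}\le(1+1/n)t_n$. On $E$, for large $n$, (13) gives
$$\mathbb E_nY_{n+1}\le(1+2\xi_n)Y_n+t_n\Big(\frac{\varepsilon_n}{n}-\frac{\alpha_n\varepsilon_n^2}{2}\Big)+\frac C{n^2}\le(1+2\xi_n)Y_n+\frac1{2n\log^2(n+2)}+\frac C{n^2}.$$
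By Proposition 1, $\varepsilon_n=O(1/t_n)$ almost surely on $E$. This is the stated rate in both parts. ∎

### B.4 Proof of Theorem 4

Write $\mathbf e=u/|u|$, $m=R\omega$ with $|\omega|=1$, and $\cos\vartheta=\langle\mathbf e,\omega\rangle$. By symmetry, $\mathbb ET(m+Z)=\kappa(R)\omega$, where $\kappa(0)=0$ and $\kappa(R)\to1$. Let $Z^\perp$ be the part of $Z$ orthogonal to $\omega$. Then
$$\kappa'(R)=\mathbb E\frac{|Z^\perp|^2}{|R\omega+Z|^3}.$$
The integrand is at most $1/|R\omega+Z|$, which is locally integrable because $d\ge2$. So $\kappa'$ is positive and continuous. The region $|Z|>R/2$ contributes an exponentially small amount, and dominated convergence on the rest gives $R^3\kappa'(R)\to d-1$. Consequently,
$$\kappa'\asymp(1+R)^{-3},\qquad1-\kappa\asymp(1+R)^{-2},\qquad\varepsilon=|u|(1-\kappa\cos\vartheta)\asymp(1+R)^{-2}+1-\cos\vartheta.\tag{14}$$
The Jacobian of the mean action is $J=\kappa'\omega\omega^\top+(\kappa/R)(I-\omega\omega^\top)$, and $\nabla\eta=Ju$. Below, $g$ is either estimator and $\psi$ is its score.

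**Part 1.** Let $R\ge1$, let $\mathbf v\perp\omega$ be a unit vector, and put $b=T(m+Z)$. We have $\mathbb E[\langle\mathbf v,\psi\rangle\langle\mathbf v,b\rangle]=\mathbf v^\top J\mathbf v=\kappa/R$ and $\mathbb E\langle\mathbf v,b\rangle^2\le\mathbb E|b-\omega|^2=2(1-\kappa)$. Condition 1 and Cauchy–Schwarz give
$$\mathbb E\langle\mathbf v,g\rangle^2\ge\nu^2\,\mathbb E\langle\mathbf v,\psi\rangle^2\ge c.\tag{15}$$

Let $E=\{\sum\varepsilon_n^3<\infty\}$. On $E$, (14) gives $R_n\to\infty$ and $\omega_n\to\mathbf e$. Put $w_n=\alpha_n/R_n$. By (15) and the moment bounds on $g$, with conditional probability at least $c$ we have both $|\langle\mathbf v,g\rangle|\ge c$ and $|g|\le C$. In that case $|\omega_{n+1}-\omega_n|\ge cw_n/(1+Cw_n)$. Part 2 of Proposition 2 therefore shows that $w_n\to0$ almost surely on $E$.

For a constant $K$ to be chosen, define
$$F(m)=\log_+|m|+K(1+\cos\vartheta)\ge0.$$
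For $R\ge2$ and every $D$,
$$F(m+D)\le F(m)+\langle\nabla F,D\rangle+\tfrac12D^\top\nabla^2F\,D+C_K|D|^3/R^3.$$
For $|D|\le R/2$ this is Taylor's theorem. For larger $D$, the last term absorbs both derivative terms as well as the bound $F(m+D)-F(m)\le|D|/R+2K$.

By (14),
$$\langle\nabla F,Ju\rangle=|u|\Big(\frac{\kappa'\cos\vartheta}{R}+\frac{K\kappa\sin^2\vartheta}{R^2}\Big)\le\frac{C_K\,\varepsilon}{R^2}.$$
At $\omega=\mathbf e$, the Hessian of $\cos\vartheta$ is $-(I-\omega\omega^\top)/R^2$. So as $\vartheta\to0$,
$$R^2\nabla^2F\preceq(1+o(1))I-K(I-\omega\omega^\top).$$
By (15), we can fix $K$ so that $R^2\,\mathbb E[g^\top\nabla^2F\,g]\le-4$ for all small $\vartheta$. On $E$, for large $n$,
$$\mathbb E_nF(m_{n+1})-F(m_n)\le C\frac{w_n\varepsilon_n}{R_n}-2w_n^2+Cw_n^3\le C\frac{\varepsilon_n^2}{R_n^2}\le C\varepsilon_n^3.$$
By Proposition 1, $F(m_n)$ is almost surely bounded on $E$. Since $R_n\to\infty$ there, $E$ is null.

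**Part 2.** Put $\Lambda_n=n^{(1-\gamma)/4}$ and fix $0<\delta<(3\gamma-1)/16$. Write $m=x\mathbf e+y$ with $y\perp\mathbf e$.

*The norm.* Let $W=1+R^2$. By (14), $\langle m,\nabla\eta\rangle\le C/W$. For an integer $k\ge4$, the binomial expansion gives
$$\mathbb E_nW_{n+1}^k\le W_n^k+C_k\big(\alpha_nW_n^{k-2}+\alpha_n^2W_n^{k-1}\big)\le(1+1/n)W_n^k+C_k\Lambda_n^{2k}/n.$$
The last step uses Young's inequality with $\alpha_n\le C\Lambda_n^4/n$ and $\alpha_n^2\le C\Lambda_n^2/n$. Dividing by $n+1$ and summing gives $\mathbb EW_n^k\le C_k\Lambda_n^{2k}$, because $k(1-\gamma)/2>1$. For large $k$, Markov's inequality and Borel–Cantelli show that almost surely $R_n\le\Lambda_nn^\delta$ for all large $n$.

*The optimal direction.* The drift of $x_n$ is $\alpha_n|u|\,\mathbf e^\top J\mathbf e\ge c\alpha_n(1+R_n)^{-3}$. Its sum up to time $n$ is therefore at least $c\Lambda_nn^{-3\delta}$ for large $n$. The martingale part is $o(n^{1/2-\gamma+\delta})$, by $L^2$ convergence and Kronecker's lemma. By the choice of $\delta$, almost surely for all large $n$,
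$$\Lambda_nn^{-4\delta}\le x_n\le R_n\le\Lambda_nn^{\delta}.\tag{16}$$

*The orthogonal directions.* When (16) holds and $n$ is large,
$$\langle y,\nabla\eta\rangle=-|u|\Big(\frac\kappa R-\kappa'\Big)\frac{x|y|^2}{R^2}\le-c\Lambda_n^{-2}n^{-7\delta}|y|^2.$$
Put $Y_n=|y_n|^2$ and $\lambda_n=\alpha_n\Lambda_n^{-2}n^{-7\delta}$. Expanding as before, and then maximizing the added terms over $Y_n$, gives
$$\mathbb E_nY_{n+1}^k\le Y_n^k-c\lambda_nY_n^k+C_k\alpha_n^2Y_n^{k-1}+C_k\alpha_n^{2k}\le Y_n^k+C_k(\alpha_n^2/\lambda_n)^k+C_k\alpha_n^{2k}.$$
Here $\alpha_n^2/\lambda_n=\alpha_0n^{(1-3\gamma)/2+7\delta}\le\alpha_0n^{-\delta}$, so the added terms are summable for large $k$. By Proposition 1, $|y_n|$ is almost surely bounded.

Finally, $x_n>0$ implies $1-\cos\vartheta_n\le|y_n|^2/R_n^2$. By (14) and (16),
$$\varepsilon_n\le C\,\frac{1+|y_n|^2}{R_n^2}=O\big(n^{-(1-\gamma)/2+8\delta}\big).$$
Since $\delta$ is arbitrarily small, the proof is complete. ∎
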